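# Which entropies force the concentration of measure-valued solutions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-dimensional scalar conservation laws whose flux $f$ is $C^2$ with $f''>0$. One strictly convex entropy is known to select the entropy solution among bounded weak solutions. We ask which families of entropies select it among bounded measure-valued solutions, and give two characterizations. First, a family of convex functions on $\mathbb R$ does so for every bounded initial datum if and only if, together with the affine functions, it generates a dense subcone of the convex functions. This is a converse to DiPerna's uniqueness theorem. Second, for data with finitely many constant pieces and solutions in a prescribed compact range, the necessary and sufficient condition is an explicit form of the maximum principle. In particular, the monomial entropies on $[0,1]$, which have been used in moment relaxations, do not suffice for all such data.

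## 1 Introduction

This paper deals with the entropy conditions needed to make the Cauchy problem

$$\partial_t y+\partial_x f(y)=0,\qquad y(0,\cdot)=y_0\in L^\infty(\mathbb R) \tag{1}$$

uniquely solvable in the class of Young measures. We assume throughout that $f\in C^2(\mathbb R)$ and $f''>0$.

Kruzhkov's uniqueness theorem [14] uses all convex entropies, but for weak solutions of (1) almost all of them are redundant. Panov [18] proved that one strictly convex entropy is enough. Other proofs and extensions are due to De Lellis, Otto and Westdickenberg [7], Krupa and Vasseur [13], and Cao and Chen [3].

**Measure-valued solutions.** DiPerna [10] showed that a measure-valued (mv) solution with deterministic data which satisfies all entropy inequalities is concentrated on the graph of the entropy solution. With one uniformly convex entropy, the same conclusion holds as long as the entropy solution is Lipschitz [2, 9]. Examples of non-concentrated mv solutions are given in [19], and non-uniqueness for non-deterministic data is illustrated in [11]. For deterministic data that produce shocks, we know of no earlier characterization of the sufficient families of entropies.

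**Moment relaxations.** Marx, Weisser, Henrion and Lasserre [17] turned DiPerna's theorem into a hierarchy of semidefinite programs, in which each entropy has a computational cost. They observe that no mv counterpart of the single-entropy theorem is available. In one experiment they replace the Kruzhkov entropies by the monomials $y^k$ on $[0,1]$, and subfamilies of polynomial entropies are also used in [4]. This leads to our question: *which entropies can be dropped without losing concentration?*

**Contribution.** Theorem 1 says that, up to convex combinations and limits, none can be dropped if all bounded data are allowed. Whenever the generated cone is not dense, we construct a spurious mv solution. Its datum takes three values, with an amplitude depending on the family, and is locally constant outside a compact null set. Theorem 2 gives a different and weaker criterion for step data in a compact range. The family $\{(y-c)_+^2,(c-y)_+^2\}_{c\in\mathbb R}$ separates the two criteria: it gives uniqueness for every step datum, but not for every bounded datum.

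The main work is the proof of Theorem 1. We consider mixtures of $N$ functions. An incomplete family lets one of them carry a shock that is slightly too fast, provided two others dissipate entropy along the same line. Combining such events, we multiply the spread of the mixture by a factor $1+\gamma>1$. Repeating this at infinitely many scales produces a nonzero spread from deterministic data.

The successive refinement of the data is in the spirit of convex integration [8]. The wedge in Section 4.1 is modelled on the fan subsolutions of [5]. The uniqueness proofs use the Hamilton–Jacobi potential, as in [18, 7], and comparison with nondecreasing solutions, as in [13].

**Outline.** Section 2 defines the solutions and states the two theorems. Section 3 contains the construction. Section 4 treats the Riemann problem and polynomial entropies, and Section 5 lists some remaining questions. The Appendix completes the proof of Theorem 2.

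**Notation.** We write $\langle\mu,g\rangle=\int g\,d\mu$, $u\vee v=\max(u,v)$ and $\mathbf 1=(1,\dots,1)$. Weak-$*$ convergence in $L^\infty$ is denoted by $\rightharpoonup$. An *entropy* is a continuous convex function $\eta$, its flux $q$ satisfies $q'=f'\eta'$, and $\eta''$ is regarded as a nonnegative measure. A *step function* has finitely many constant pieces.

## 2 Notions of solutions

### 2.1 Entropy solutions

Let $S_ty_0$ be the entropy solution of (1). It is continuous in time with values in $L^1_{\rm loc}$. We use the following classical facts [14, 15, 6].

* **(F1)** Suppose that $|f'|\le V$ on an interval containing the values of two entropy solutions on a trapezoid $\{0\le t\le T,\ \alpha+Vt\le x\le\beta-Vt\}$. If they are ordered on its base, they are ordered on the trapezoid. The $L^1$ contraction holds locally in the same way.
* **(F2)** (Oleinik) $\partial_xS_ty_0\le C/t$, where $C$ depends only on $f$ and a bound for $|y_0|$.
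* **(F3)** (Hopf–Lax) If $U_0'=y_0$, then $S_ty_0=\partial_x\hat U(t,\cdot)$, where $\hat U(t,x)=\min_\lambda\{U_0(x-\lambda t)+tf^*(\lambda)\}$. Here $f^*$ is the Legendre transform of $f$ restricted to a compact interval containing the values of $y_0$, and $\lambda$ ranges over the values of $f'$ on that interval.
* **(F4)** (Lax) If $y_0^k\rightharpoonup y_0$, then $S_ty_0^k\to S_ty_0$ in $L^1_{\rm loc}$, locally uniformly in $t>0$.

### 2.2 Measure-valued solutions for a family of entropies

Let $\mathbf Y$ be $\mathbb R$ or a compact interval, and let $\mathcal E$ be a family of entropies on $\mathbf Y$.

**Definition 1 ($\mathcal E$-solution).** A Young measure $\mu_{(t,x)}$, supported in a fixed compact subset of $\mathbf Y$, is an *$\mathcal E$-solution* with datum $y_0$ if

$$\int_0^\infty\!\!\int_{\mathbb R}\big(\partial_t\psi\,\langle\mu,\eta\rangle+\partial_x\psi\,\langle\mu,q\rangle\big)\,dx\,dt+\int_{\mathbb R}\psi(0,x)\,\eta(y_0)\,dx\ge0 \tag{2}$$

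for all $\eta\in\mathcal E\cup\{\pm\mathrm{id}\}$ and all nonnegative $\psi\in C^1_c(\mathbb R^2)$. We say that $\mathcal E$ *selects the entropy solution* for $y_0$ if $\delta_{S_ty_0(x)}$ is the only $\mathcal E$-solution.

DiPerna's theorem ([10], see also [17, Theorem 1]) states that the family of all entropies selects the entropy solution for every bounded datum.

**Theorem 1 (Bounded data).** *Let $\mathbf Y=\mathbb R$. The following are equivalent.*

1. *$\mathcal E$ selects the entropy solution for every $y_0\in L^\infty(\mathbb R)$.*
2. *The convex cone generated by $\mathcal E$ and the affine functions is dense in the cone of convex functions, for locally uniform convergence.*
3. *There are no constants $c\in\mathbb R$, $0<a<A$ and $\Lambda>0$ such that*

$$\eta''(\{|v-c|<a\})\le\Lambda\,\eta''(\{a\le|v-c|\le A\})\qquad\text{for all }\eta\in\mathcal E. \tag{3}$$

*If (3) holds, there are $M>0$ and a datum with values in $\{c-M,c,c+M\}$, equal to $c$ outside $[0,1]$ and locally constant outside a compact null set, with the following property. It has an $\mathcal E$-solution supported in $[c-M,c+M]$ which is not concentrated on any graph, and whose mean is not the entropy solution.*

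*Proof that 3 implies 2 and that 2 implies 1.* Suppose that 2 fails. By Hahn–Banach there is a compactly supported signed measure $\zeta$ which is nonnegative on $\mathcal E$, vanishes on affine functions, and is negative on some convex function. The function $g(v)=\int(y-v)_+\,d\zeta(y)$ is continuous with compact support, and $\int\eta\,d\zeta=\int g\,d\eta''$ for convex $\eta$. Hence $g(c)<0$ for some $c$. Choose $a<A$ so that $g\le g(c)/2$ for $|v-c|<a$ and $g=0$ for $|v-c|>A$. Then (3) holds with $\Lambda=2\max|g|/|g(c)|$.

Next, $q=f'\eta-\int f''\eta$. Thus (2) is preserved under nonnegative combinations and locally uniform limits of entropies, and 2 implies 1 by DiPerna's theorem. ∎

The last assertion of the theorem is proved in Section 3. It shows that 1 implies 3.

### 2.3 Solutions with a prescribed compact range

Let $\mathbf Y=[\underline y,\bar y]$. For $r<l$ in $\mathbf Y$, let $\eta^{r,l}$ be $\eta$ minus its affine interpolant at $r$ and $l$.

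**Definition 2 (Confinement).** The family $\mathcal E$ *confines* $[r,l]$ if there are no $w\in\mathbf Y\setminus[r,l]$ and $C>0$ such that

$$\eta^{r,l}(w)\le C\max_{[r,l]}|\eta^{r,l}|\qquad\text{for all }\eta\in\mathcal E. \tag{4}$$

**Theorem 2 (Step data).** *Let $\mathbf Y$ be compact and let $r<l$ belong to $\mathbf Y$.*

*(a) $\mathcal E$ selects the entropy solution for the datum equal to $l$ for $x<0$ and to $r$ for $x>0$ if and only if it confines $[r,l]$.*

*(b) $\mathcal E$ selects the entropy solution for every step datum with values in $\mathbf Y$ if and only if it confines every nondegenerate closed subinterval of $\mathbf Y$.*

Part (a) is proved in Section 4, and part (b) in the Appendix.

## 3 A cascade construction for incomplete families

Assume (3). Replacing $f$ by $f(c+\cdot)$, we may take $c=0$. We increase $\Lambda$ so that $y^2$ also satisfies (3), and we let $\mathcal K$ be the set of *all* entropies satisfying (3). It contains $\mathcal E$, the affine functions and $y^2$, and it is invariant under $\eta\mapsto\eta(-\,\cdot)$. We shall construct a $\mathcal K$-solution.

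**Definition 3 (Transition).** Let $\mathbf w^0,\mathbf w^1\in L^\infty(\mathbb R)^N$ and $T\ge0$. A bounded function $\mathbf w:(0,T)\times\mathbb R\to\mathbb R^N$ is a *transition of duration $T$* from $\mathbf w^0$ to $\mathbf w^1$ if

$$\sum_{i=1}^N\left[\int_0^T\!\!\int\big(\partial_t\psi\,\eta(w_i)+\partial_x\psi\,q(w_i)\big)+\int\psi(0,\cdot)\eta(w_i^0)-\int\psi(T,\cdot)\eta(w_i^1)\right]\ge0$$

for all $\eta\in\mathcal K$ and all nonnegative $\psi\in C^1_c(\mathbb R^2)$.

Transitions can be translated in time and concatenated. Applying $S_t$ to each component gives a transition. If $D$ is a doubly stochastic matrix, Jensen's inequality shows that passing from $\mathbf w^0$ to $D\mathbf w^0$ is a transition of duration zero.

### 3.1 First step: a shock that is too fast

Set $B=A+1$. For $\varepsilon\ge0$ define

$$\sigma=\frac{f(B)-f(0)+\varepsilon}{B},\qquad F(y)=f(y)-f(0)-\sigma y .$$

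Thus $F$ is the flux in a frame moving at speed $\sigma$, with $F(0)=0$ and $F(B)=-\varepsilon$.

When $\varepsilon=0$, strict convexity gives $F'(0)<0$ and $F<0$ on $(0,B)$. Since $F$ lies above its tangent at $0$, it also gives $F(-B)+\min_{[0,B]}F>0$. Still with $\varepsilon=0$, put

$$\kappa=\tfrac12\min\{-F(a),\,-F(A),\,F(-a),\,F(-B)-F(-A)\}>0 .$$

Consider quadruples $(\ell,r_1,r_2,r_3)$ with

$$|\ell-B|\le\delta,\qquad|r_1+B|\le\delta,\qquad|r_2|\le\delta,\qquad-\delta\le r_3\le\ell. \tag{5}$$

By continuity and convexity, we can fix first a small $\varepsilon\in(0,\kappa/(2\Lambda)]$, and then a small $\delta\in(0,\min(a,1))$, so that the following hold for all such quadruples:

* (i) $F'<0$ on $(-\infty,\delta]$;
* (ii) $F(r_3)-F(\ell)\le2\varepsilon$, and $F(r_3)-F(\ell)\ge\varepsilon/2$ if $r_3\le\delta$;
* (iii) $F(\ell)-F(v)\ge\kappa$ for $a\le v\le A$;
* (iv) $F(-a)-F(r_2)\ge\kappa+2\varepsilon$ and $F(r_1)-F(-A)\ge\kappa$;
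* (v) $2F(-\delta)<F(r_1)+F(r_2)+F(r_3)-F(\ell)<2F(r_1)$.

By (i) and (v) there is a unique $z\in(r_1,-\delta)$, depending continuously on the quadruple, such that

$$2F(z)+F(\ell)=F(r_1)+F(r_2)+F(r_3). \tag{6}$$

The next lemma says that a discontinuity of speed $\sigma$ from $(z,z,\ell)$ to $(r_1,r_2,r_3)$ is admissible for $\mathcal K$.

**Lemma 1.** *Let $\eta\in\mathcal K$ and $Q=q-\sigma\eta$. Under (5) and (6),*

$$2Q(z)+Q(\ell)\ge Q(r_1)+Q(r_2)+Q(r_3).$$

*Proof.* On a compact interval, $\eta$ is an affine function plus $\int(\cdot-v)_+\,d\eta''(v)$. The affine part contributes zero by (6). The difference of the two sides is therefore $\int m\,d\eta''$, where

$$m(v)=2F(z\vee v)+F(\ell\vee v)-\sum_{i=1}^3F(r_i\vee v)$$

is the kinetic defect in the sense of [16]. It vanishes outside $[r_1,\ell]$, and

$$m(v)=\begin{cases}F(r_1)-F(v),& r_1\le v\le z,\\[2pt] [F(\ell)-F(r_3\vee v)]+[F(v)-F(r_2\vee v)],& z\le v\le\ell.\end{cases}$$

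The first line and the last bracket are nonnegative by (i). The first bracket is at least $-2\varepsilon$ by (ii). It is nonnegative when $r_3\vee v\ge a$, by (iii) and convexity. If $r_3\ge a$, then $m\ge0$ and we are done.

Let $r_3<a$. Then $m\ge-2\varepsilon$ everywhere, $m\ge0$ on $[a,\infty)$, and $m\ge\kappa$ on $[a,A]$ by (iii). By (iv), $m\ge\kappa$ for $z\le v\le-a$, and also for $-A\le v\le z$. Hence $m\ge0$ for $|v|\ge a$, and

$$\int m\,d\eta''\ge\kappa\,\eta''(\{a\le|v|\le A\})-2\varepsilon\,\eta''(\{|v|<a\})\ge0 .\qquad∎$$

### 3.2 Second step: exchanging mass between three solutions

Let $V=\max_{|y|\le B+1}|F'(y)|$, and let $w_1,w_2,w_3$ be entropy solutions. For $t_0,\tau>0$, we call

$$P=\{0\le t-t_0\le\tau,\ |x-x_0-\sigma(t-t_0)|\le4V\tau\}$$

a *site* if, in a neighbourhood of $P$:

* $w_1\equiv r_1$ and $w_2\equiv r_2$;
* $w_3$ is a single shock from $\ell$ to $r_3$ passing through $(t_0,x_0)$;
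* the numbers $|\ell-B|$, $|r_1+B|$, $|r_2|$, $|r_3|$ are all smaller than $\delta$.

To a site we attach $G=F(r_3)-F(\ell)$ and $H=F(r_1)-F(z)$. By (i) and (ii),

$$G\ge\varepsilon/2,\qquad 0<H<F(-B-1). \tag{7}$$

**Lemma 2 (Exchange).** *Let $P$ be a site, and let $\mathbf w^k=(w^k_1,w^k_2,w^k_3)$ be entropy solutions whose initial data converge weakly-$*$ to those of $(w_1,w_2,w_3)$. For large $k$, one can modify $\mathbf w^k$ inside $P$, using values in $[-B-1,B+1]$, so as to obtain a transition from $\mathbf w^k(t_0)$ to $\mathbf w^k(t_0+\tau)+\mathbf d^k$. Here $\mathbf d^k$ is supported on the top side of $P$, and*

$$\int\mathbf d^k\,dx\to\tau\,(H,\,-G-H,\,G).$$

*Proof.* Translate $t_0$ to $0$ and use the coordinate $\xi=x-x_0-\sigma t$. The flux becomes $F$, and $P=[0,\tau]\times[-4V\tau,4V\tau]$. The shock of $w_3$ lies on $\xi=-\omega t$, with $\omega=G/(\ell-r_3)>0$.

By (F2), for small $\rho>0$ the value $w_i^k(t,\xi)$ is at most its mean over $(\xi-\rho,\xi)$ plus $C\rho$. It is at least its mean over $(\xi,\xi+\rho)$ minus $C\rho$. Each $w_i$ is nonincreasing in $\xi$ near $P$. Hence (F4) provides $\delta_k\to0$ such that

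$$w_i(t,\xi+\delta_k)-\delta_k\le w_i^k(t,\xi)\le w_i(t,\xi-\delta_k)+\delta_k\quad\text{on }P. \tag{8}$$

Let $\Gamma=\{\xi=-\delta_k\}$ and $I=(-4V\tau,-\delta_k)$. Let $r_i^k(t)$ be the right trace of $w_i^k$ on $\Gamma$, which exists by (F2).

*The third component.* Let $\tilde w_3$ be the entropy solution with datum $w_3^k(0,\cdot)$ on $I$ and $\ell+\delta_k$ elsewhere. By (8), $|\tilde w_3-\ell|\le\delta_k$, and by (F1), $\tilde w_3\ge w_3^k$ near $\Gamma$. Let $\ell^k(t)$ be its left trace on $\Gamma$. Since $w^k_3$ has no upward jumps, $r_3^k\le\ell^k$.

For large $k$, the quadruple $(\ell^k,r_1^k,r_2^k,r_3^k)$ therefore satisfies (5) for a.e. $t$, and (6) defines $z^k(t)$. By (8) and $\omega>0$, the quadruple converges to $(\ell,r_1,r_2,r_3)$ for a.e. $t$.

*The first two components.* For $i=1,2$, let $\tilde w_i$ solve the problem on $\{\xi<-\delta_k\}$ with boundary value $z^k$, and with initial value $w_i^k(0,\cdot)$ on $I$ and $r_i$ elsewhere. All these data lie in $[-B-\delta,\delta]$, where $F'<0$, so $\Gamma$ is an inflow boundary. We need a solution with values in this interval which satisfies all entropy inequalities up to the boundary, with boundary flux $Q(z^k(t))$.

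Existence is classical (compare [1]), and can be seen as follows. For a constant boundary value, extend the initial datum by that constant to the right of $\Gamma$ and solve the Cauchy problem. The solution equals that constant near $\Gamma$ for $t>0$. For a step function of time, concatenate such solutions. Two of these solutions, with the same initial datum and boundary values $z,z'$, differ in $L^1$ by at most $\int_0^\tau|F(z)-F(z')|\,dt$ at each time. The general case follows by approximation.

*Gluing.* Replace $w_i^k$ by $\tilde w_i$ on $[0,\tau]\times(-2V\tau,-\delta_k)$, for $i=1,2,3$. By (F1), the old and new functions coincide near $\xi=-2V\tau$. Adding the entropy inequalities on the two sides of $\Gamma$, we find that the expression in Definition 3 is at least

$$\int_0^\tau\psi(t,-\delta_k)\Big[2Q(z^k)+Q(\ell^k)-\sum_iQ(r_i^k)\Big]dt .$$

This is nonnegative by Lemma 1.

Finally, compare the mass balances of the old and new functions on the rectangle. They differ only in the flux through $\Gamma$, so

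$$\int\mathbf d^k=\int_0^\tau\big(F(r_1^k)-F(z^k),\ F(r_2^k)-F(z^k),\ F(r_3^k)-F(\ell^k)\big)\,dt .$$

Dominated convergence and (6) give the stated limit. ∎

The reflection $w(t,x)\mapsto-w(t,-x)$ replaces $f$ by $f(-\,\cdot)$ and preserves $\mathcal K$. Applying the above to the reflected flux gives *reflected sites*, with their own constants. Let $\delta_0$ be the smaller of the two values of $\delta$. By (7), there are $G_0,H_0>0$ such that $G\ge G_0$ and $H\le H_0$ at all sites of both kinds.

### 3.3 Third step: a pattern that amplifies the spread

Fix $N$ with

$$(N-2)G_0>2H_0 .$$

Fix also $\mathbf h\in\mathbb R^N$ with $-\delta_0<h_1<\dots<h_N<\delta_0$ and $\sum h_i=0$. Let $\mathbf e_i$ be the canonical basis of $\mathbb R^N$. For a site formed by three of $N$ solutions, we call $(H,-G-H,G)$, placed in the corresponding coordinates, its *mass vector*.

**Lemma 3 (Amplification).** *There are $L,\tau>0$, $\gamma\in(0,1]$, a doubly stochastic matrix $D$, and an $L$-periodic function $u$ with the following properties.*

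* *On each period, $u$ is a step function with mean zero and values in $\{-B,0,B\}$.*
* *The solutions $w_i=S_t(u+h_i)$ have, within each period, finitely many disjoint sites or reflected sites on the time interval $[1,1+\tau]$.*
* *The sum $\mathbf g$ of their mass vectors satisfies*

$$D\big(\mathbf h+\tau\mathbf g/L\big)=(1+\gamma)\mathbf h. \tag{9}$$

*Proof.* Let $\alpha_i$ and $\beta_i$ be the speeds of the shocks from $B+h_i$ to $h_i$ and from $h_i$ to $-B+h_i$. Both increase strictly with $i$, and $\beta_i<\alpha_i$. Given $1\le j\le N-2$, we can thus choose $d>0$ with

$$\alpha_{N-1}<d+\beta_j<\alpha_N<d+\beta_{j+1}.$$

Consider the *block* $u$ equal to $B$ for $x<0$, to $0$ on $(0,d)$ and to $-B$ for $x>d$. For $i\in\{j,j+1,N\}$, the two shocks of $w_i$ have not met by time $1$. Near the point $(1,\alpha_N)$ we have $w_j=-B+h_j$ and $w_{j+1}=h_{j+1}$, while $w_N$ has a shock from $B+h_N$ to $h_N$. For small $\tau$ this gives a site, with mass vector

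$$\mathbf g_j^+=G(\mathbf e_N-\mathbf e_{j+1})+H(\mathbf e_j-\mathbf e_{j+1}).$$

Now reflect, and reverse the order of the indices. For each $2\le j\le N-1$ we obtain a block with a reflected site, whose mass vector is

$$\mathbf g_j^-=G(\mathbf e_j-\mathbf e_1)+H(\mathbf e_j-\mathbf e_{j+1}).$$

The numbers $G\ge G_0$ and $H\le H_0$ depend on the block.

Truncate the $2(N-2)$ blocks to long intervals, so that by (F1) the sites persist, and place them side by side. Append an interval with value $B$ or $-B$ to make the mean zero, and extend periodically. A small $\tau$ works for all blocks.

For $1\le p\le N-1$ put $\Sigma_p(\mathbf g)=\sum_{i>p}g_i$. Then

$$\Sigma_p(\mathbf g_j^+)=G\,1_{j<p}-H\,1_{j=p},\qquad\Sigma_p(\mathbf g_j^-)=G\,1_{j>p}-H\,1_{j=p}.$$

Summing over all blocks, we get

$$\Sigma_p(\mathbf g)\ge\big((p-1)+(N-1-p)\big)G_0-2H_0>0 .$$

So for small $\gamma>0$ we have $\Sigma_p(\mathbf h+\tau\mathbf g/L)\ge\Sigma_p((1+\gamma)\mathbf h)$ for all $p$. Both vectors have sum zero and $\mathbf h$ is increasing, so the first vector majorizes the second. By the Hardy–Littlewood–Pólya theorem [12], a vector majorized by another is its image under a doubly stochastic matrix. This gives (9). ∎

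### 3.4 Fourth step: refining the initial datum

Put

$$\mathbf h^*=(1+\gamma)\mathbf h,\qquad M=B(1+\gamma)/\gamma\ge2B .$$

A *state* is a measurable map $\mathbb R\to[-M,M]^N$. The states form a compact metrizable space for the weak-$*$ topology. From now on, transitions take values in $[-M,M]^N$. By (F4), the functional

$$J(\mathbf w)=\int_0^1\!\!\int_0^1|S_tw_N-S_tw_1|\,dx\,dt$$

is continuous on states. Let $\mathbf v^0=\mathbf h^*1_{(0,1)}$ and $\theta=J(\mathbf v^0)/2>0$.

A state is *$T$-controllable* if a transition of duration at most $T$ leads from it to the set $\{J>\theta\}$. It is *robust* if, for some $T<1$, it has a neighbourhood consisting of $T$-controllable states. The robust states form an open set which contains $\mathbf v^0$.

A state is *elementary* if it is a step function which vanishes outside $[0,1]$ and has values in $\{\mathbf h^*,0,M\mathbf 1,-M\mathbf 1\}$. Its *active set* is the set where it equals $\mathbf h^*$.

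**Lemma 4 (Refinement).** *Let $\mathbf v$ be a robust elementary state with active set $\Omega$. There is a robust elementary state which equals $\mathbf v$ outside $\Omega$ and whose active set has measure $|\Omega|/(1+\gamma)$.*

*Proof.* Let $T<1$ be such that all states near $\mathbf v$ are $T$-controllable. Define $\mathbf u^k(x)=u(kx)\mathbf 1+\mathbf h$ on $\Omega$, and $\mathbf u^k=\mathbf v$ elsewhere. Let $t_k=(1+\tau)/k$. We claim that $\mathbf u^k$ is robust for large $k$.

Suppose that this fails for infinitely many $k$, and take such a $k$ with $T+t_k<1$. Then $\mathbf u^k$ is the limit of a sequence of states which are not $(T+t_k)$-controllable.

By scaling and (F1), the entropy solutions issued from $\mathbf u^k$ have the rescaled sites of Lemma 3 in every period contained in $\Omega$, except for a number of periods bounded independently of $k$. Apply Lemma 2 to the approximating sequence at each of these finitely many disjoint sites. Taking a term far enough in the sequence, we obtain:

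* a state $\tilde{\mathbf u}^k$, at distance at most $1/k$ from $\mathbf u^k$, which is not $(T+t_k)$-controllable;
* a transition of duration $t_k$ from $\tilde{\mathbf u}^k$ to a state $S_{t_k}\tilde{\mathbf u}^k+\mathbf d^k$, where $\mathbf d^k$ is supported in the non-exceptional periods and has mean within $1/k$ of $\tau\mathbf g/L$ on each of them.

Now let $k\to\infty$. We have $\mathbf d^k\rightharpoonup1_\Omega\,\tau\mathbf g/L$. Since $t_k\to0$, the conservation law gives $S_{t_k}\tilde{\mathbf u}^k-\tilde{\mathbf u}^k\rightharpoonup0$. Since $u$ has mean zero, $\tilde{\mathbf u}^k$ converges weakly-$*$ to $\mathbf h$ on $\Omega$ and to $\mathbf v$ elsewhere. By (9) and $D\mathbf 1=\mathbf 1$,

$$D\big(S_{t_k}\tilde{\mathbf u}^k+\mathbf d^k\big)\rightharpoonup\mathbf v .$$

The left-hand side is therefore $T$-controllable for large $k$. Then $\tilde{\mathbf u}^k$ is $(T+t_k)$-controllable, a contradiction. This proves the claim.

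Fix $k$ for which $\mathbf u^k$ is robust. On $\Omega$ its values are

$$b\mathbf 1+\mathbf h=\frac1{1+\gamma}\,\mathbf h^*+\frac{\gamma}{1+\gamma}\,\frac{Mb}{B}\,\mathbf 1,\qquad b\in\{-B,0,B\}.$$

On each interval of constancy in $\Omega$, replace this value by a fine alternation of $\mathbf h^*$ and $(Mb/B)\mathbf 1$, in the proportions shown. The resulting elementary states converge weakly-$*$ to $\mathbf u^k$ as the alternation becomes finer. They are eventually robust, because robustness is an open condition. ∎

### 3.5 End of the proof of Theorem 1

Iterating Lemma 4 from $\mathbf v^0$ gives robust elementary states $\mathbf v^n$. Their active sets $\Omega_n$ decrease, with $|\Omega_n|=(1+\gamma)^{-n}$, and $\mathbf v^{n+1}=\mathbf v^n$ outside $\Omega_n$. Thus $\mathbf v^n\to y_0\mathbf 1$ a.e., where $y_0$ has values in $\{-M,0,M\}$ and vanishes outside $[0,1]$. The function $y_0$ is locally constant outside the union of $\bigcap_n\overline{\Omega_n}$ and the jump points of the $\mathbf v^n$. This union is compact and has measure zero.

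Choose a transition of duration less than $1$ from $\mathbf v^n$ to $\{J>\theta\}$, and continue it by the entropy semigroup. The resulting function $\mathbf w^n$ satisfies

$$\int_0^2\!\!\int_0^1|w_N^n-w_1^n|\,dx\,dt>\theta. \tag{10}$$

Along a subsequence, the Young measures $\mu^n=\frac1N\sum_i\delta_{w_i^n}$ converge weakly-$*$ to a Young measure $\mu$ supported in $[-M,M]$. The initial terms in Definition 3 converge by dominated convergence. Hence $\mu$ is a $\mathcal K$-solution with datum $y_0$.

If $\mu=\delta_{w(t,x)}$ for some function $w$, then $\langle\mu^n,(\cdot-w)^2\rangle\to0$ in $L^1_{\rm loc}$. Every $w_i^n$ then converges to $w$ in $L^2_{\rm loc}$, contradicting (10). So $\mu$ is not concentrated on a graph.

Finally, suppose that the mean of $\mu$ is the entropy solution $y$. Subtracting the two conservation laws shows that $\langle\mu,f\rangle-f(y)$ does not depend on $x$. The entropy $y^2\in\mathcal K$ has a flux bounded by $Cy^2$ on $[-M,M]$, so (2) gives $\mu=\delta_0$ for $x<-Ct$. Hence $\langle\mu,f\rangle=f(y)$ a.e., and strict convexity forces $\mu=\delta_y$, a contradiction. ∎

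## 4 The Riemann problem and polynomial entropies

In this section $\mathbf Y=[\underline y,\bar y]$ is compact and $V=\max_{\mathbf Y}|f'|$.

### 4.1 Spurious shock waves

*Proof of necessity in Theorem 2(a).* Suppose that (4) holds for some $w$. Let $s$ be the speed of the shock from $l$ to $r$, and set $F(y)=f(y)-f(l)-s(y-l)$. Then $F(r)=F(l)=0<F(w)$.

For small $\epsilon>0$, let $\nu$ be the probability measure on $\{r,l,w\}$ with mean $(l+r)/2$ and with mass $\epsilon(l-r)/(2F(w))$ at $w$. Its masses at $r$ and $l$ are $\frac12+O(\epsilon)$. Define

$$\mu_{(t,x)}=\begin{cases}\delta_l,&x<(s-\epsilon)t,\\ \nu,&|x-st|<\epsilon t,\\ \delta_r,&x>(s+\epsilon)t.\end{cases} \tag{11}$$

Since $\langle\nu,F\rangle=\epsilon(l-r)/2$, the Rankine–Hugoniot condition holds on both edges of the wedge.

Let $\eta\in\mathcal E$. We may replace it by $\eta^{r,l}$. Put $E=\max_{[r,l]}|\eta|$ and $Q(y)=\int_r^y\eta'F'$. Integration by parts and convexity give

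$$Q(l)=-\int_r^lf''\eta\ge\tfrac12(l-r)\,E\min_{\mathbf Y}f''.$$

By (4) and convexity, $\eta$ and $Q$ are $O(E)$ on the convex hull of $\{r,l,w\}$, uniformly over $\mathcal E$. The entropy dissipations on the two edges are

$$(Q+\epsilon\eta)(l)-\langle\nu,Q+\epsilon\eta\rangle\quad\text{and}\quad\langle\nu,Q-\epsilon\eta\rangle-(Q-\epsilon\eta)(r).$$

Both equal $\frac12Q(l)+O(\epsilon E)$. So for small $\epsilon$, independent of $\eta$, both are nonnegative, and (11) is a second $\mathcal E$-solution. ∎

### 4.2 Confinement implies uniqueness

**Lemma 5 (Maximum principle).** *Suppose that $\mathcal E$ confines $[r,l]\ne\mathbf Y$, and that $\lambda_-\le f'\le\lambda_+$ on $\mathbf Y\setminus[r,l]$. Let $\mu$ be an $\mathcal E$-solution with $y_0\in[r,l]$ a.e. on a bounded interval $(\alpha,\beta)$. Then $\mu$ is supported in $[r,l]$ a.e. on $\{t>0,\ \alpha+\lambda_+t<x<\beta+\lambda_-t\}$.*

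*Proof.* Fix $w\in\mathbf Y\setminus[r,l]$. There are positive multiples $\eta_n$ of functions $\eta^{r,l}$, with $\eta\in\mathcal E$, such that $\eta_n(w)=1$ and $-1/n\le\eta_n\le0$ on $[r,l]$. Normalize their fluxes by $q_n(l)=0$.

Integration by parts gives $|q_n|\le C/n$ on $[r,l]$. On each side of this interval $\eta_n$ is nonnegative and monotone. Hence

$$\lambda_-\eta_n-C/n\le q_n\le\lambda_+\eta_n+C/n\quad\text{on }\mathbf Y .$$

For $\lambda>\lambda_+$, put $\phi_1=(x-\alpha-\lambda t)_+$ and $\phi_2=(\beta+\lambda_-t-x)_+$. Use $\psi=\phi_1^2\phi_2^2$ in (2). The initial term is nonpositive, and we obtain

$$2(\lambda-\lambda_+)\int_0^\infty\!\!\int\phi_1\phi_2^2\,\langle\mu,\eta_n\rangle\,dx\,dt\le C/n .$$

Now $\eta_n\ge-1/n$ everywhere, and $\eta_n\ge1$ at $w$ and beyond it. So $\mu$ has no mass at or beyond $w$ where $\phi_1\phi_2>0$. Let $w$ approach $[r,l]$ from each available side, and let $\lambda\to\lambda_+$. ∎

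For a bounded interval $I=(\alpha,\beta)$, write $\Delta_I=\{t>0,\ \alpha+Vt<x<\beta-Vt\}$.

**Lemma 6 (One jump).** *Let $v^\pm$ be entropy solutions whose data $v_0^\pm$ are nondecreasing, take values in $\mathbf Y$, and satisfy $\sup v_0^-<\inf v_0^+$. Suppose that $y_0=v_0^+$ on $(\alpha,x_0)$ and $y_0=v_0^-$ on $(x_0,\beta)$. If an $\mathcal E$-solution $\mu$ with datum $y_0$ is supported in $[v^-,v^+]$ a.e. on $\Delta_I$, then $\mu=\delta_y$ a.e. on $\Delta_I$, where $y=S_ty_0$.*

*Proof.* Let $U$ be the Lipschitz function with $U_x=\langle\mu,\mathrm{id}\rangle$, $U_t=-\langle\mu,f\rangle$ and $U(0,\cdot)=U_0$. Let $\hat U$ be as in (F3). For each constant $\lambda$ we have $U_t+\lambda U_x\le f^*(\lambda)$. Hence $W=\hat U-U\ge0$.

Normalize the primitives of $y_0$ and $v_0^\pm$ to vanish at $x_0$. On $I$, the first is the minimum of the other two. The Hopf–Lax formula commutes with minima, so $y\in\{v^-,v^+\}$ a.e. on $\Delta_I$.

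Let $s=(f(v^+)-f(v^-))/(v^+-v^-)$. It satisfies $|s|\le V$, and it is continuous for $t>0$ because $v^\pm$ are. On $[v^-,v^+]$, the convex function $f-s\,\mathrm{id}$ attains its maximum at both endpoints. Thus

$$W_t+sW_x=\langle\mu,f-s\,\mathrm{id}\rangle-(f(y)-sy)\le0\quad\text{a.e. on }\Delta_I .$$

Mollifying $W$ and using the continuity of $s$, we see that $W$ is nonincreasing along every solution of $\dot x=s(t,x)$ in $\Delta_I$. Every point of $\Delta_I$ is joined to the base by such a curve, and $W=0$ on the base. Hence $W=0$.

The mean of $\mu$ is therefore $y$, which is an endpoint of $[v^-,v^+]$. This forces $\mu=\delta_y$. ∎

*Proof of sufficiency in Theorem 2(a).* The measure $\mu$ is supported in $[r,l]$, by Lemma 5 or trivially if $[r,l]=\mathbf Y$. Apply Lemma 6 with $v^+=l$, $v^-=r$ and arbitrarily large $I$. ∎

### 4.3 Three families of entropies

**Finite families.** A finite family of strictly convex entropies satisfies (4) for every $w\notin[r,l]$. So every shock with $[r,l]\ne\mathbf Y$ has a spurious solution. In particular, the single-entropy theorem does not extend to mv solutions.

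**Monomials.** On $\mathbf Y=[0,1]$, the family $\eta_k(y)=y^k$, $k\ge2$, confines $[r,l]$ if and only if $r=0$. Indeed,

$$l^k\ge\max_{[r,l]}|\eta_k^{r,l}|\ge\frac{l^k+r^k}2-\Big(\frac{l+r}2\Big)^k\ge c_0\,l^k$$

for some $c_0>0$ independent of $k$. For $w>l$ we have $\eta_k^{r,l}(w)\ge w^k-Cl^k$, so (4) fails. For $0\le w<r$ we have $\eta_k^{r,l}(w)\le l^k/(l-r)$, so (4) holds.

Consider the setting of [17, Section 4]: the Burgers flux $f(y)=y^2/4$, the window $[0,1]\times[-\frac12,\frac12]$, and $\mathbf Y=[0,1]$. Take the datum with successive values $1,\frac12,0$ and jumps at $x=\pm\frac14$. The two shocks do not meet in the window.

Replace the first shock by a thin wedge (11) with $w=\frac14$. This leaves the initial and lateral values unchanged and respects every monomial entropy inequality. The moments of this solution are thus feasible at every order of the hierarchy built on monomial entropies. The polynomial $y(1-y)(y-\frac12)^2$ has integral zero for the entropy solution and a positive integral for the new one. Maximizing this integral therefore leaves a relaxation gap that does not tend to zero with the order.

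The two experiments in [17] are not contradicted. Their shock has $[r,l]=\mathbf Y$, and Theorem 2(a) shows that it needs no entropy inequality at all. Their other example is a rarefaction wave.

**One-sided quadratics.** The family $\{(y-c)_+^2,(c-y)_+^2\}_{c\in\mathbb R}$ confines every interval, since $(y-l)_+^2$ and $(r-y)_+^2$ vanish on $[r,l]$. By Theorem 2(b), applied on arbitrarily large $\mathbf Y$, it selects the entropy solution for every step datum. However, each $\eta''$ has a monotone density, so (3) holds with centre $0$, $a=1$, $A=3$ and $\Lambda=1$. By Theorem 1, selection fails for a three-valued datum. The infinitely many jumps in Section 3 therefore cannot be avoided in general.

## 5 Conclusion

For a flux with $f''>0$, we have characterized the families of entropies that force concentration in two settings. For all bounded data on the line, the generated cone must be dense. For step data in a compact range, the family must confine every subinterval. Three questions remain open.

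* The amplitude $M$ in Theorem 1 depends on the family. For a prescribed compact range and all bounded data in it, confinement is necessary and density is sufficient, but we do not know the exact criterion.
* Our construction gives no bound on the variation of the datum. We do not know the criterion for data of bounded variation.
* The construction uses two colliding shocks that share a state near a prescribed level. These need not exist when the flux has an inflection point, and we have not treated that case.

## Appendix A. Proof of Theorem 2(b)

Necessity follows from part (a). Suppose that $\mathcal E$ confines every nondegenerate closed subinterval of $\mathbf Y$, and let $\mu$ be an $\mathcal E$-solution.

**First step: comparison with nondecreasing solutions.** Let $v$ be an entropy solution whose datum $v_0$ is nondecreasing with values in $\mathbf Y$. Suppose that $y_0\le v_0$ on $I=(\alpha,\beta)$. We claim that $\mu$ is supported in $[\underline y,v]$ a.e. on $\Delta_I$.

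For rational $c\in(\underline y,\bar y)$, let

$$\beta_c=\sup\{z\le\beta:\ v_0\le c\text{ on }(-\infty,z)\}.$$

If $\beta_c>\alpha$, Lemma 5 applied to $[\underline y,c]$ shows that $\mu$ is supported in $[\underline y,c]$ a.e. on $\{\alpha+Vt<x<\beta_c+f'(c)t\}$.

Let $(t,x)\in\Delta_I$ with $v(t,x)<c$. The foot $z=x-tf'(v(t,x))$ of the characteristic lies in $I$ and satisfies $v_0(z-)\le v(t,x)$. Hence $z\le\beta_c$ and $x<\beta_c+f'(c)t$. Taking all rational $c$ proves the claim. The corresponding lower bound follows in the same way from the intervals $[c,\bar y]$.

**Second step: continuation in time.** Let $y_0$ be a step function and $y=S_ty_0$. For each $t$, the line splits into finitely many intervals on which $y(t,\cdot)$ is nondecreasing. Indeed, the minimizing point $x-\lambda t$ in (F3) is nondecreasing in $x$. While it stays in an open interval of constancy of $y_0$, the solution is constant. While it stays at a jump point, the solution increases with $x$. Also, $y(t,\cdot)$ is constant near each of $\pm\infty$.

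Let $t^*\ge0$ be the supremum of the times up to which $\mu=\delta_y$ a.e., and suppose that it is finite. By the continuity of $y$ in $L^1_{\rm loc}$, the restriction of $\mu$ to $t>t^*$ is an $\mathcal E$-solution with datum $y(t^*,\cdot)$. Every point $x_0$ has a neighbourhood $I$ of one of two types.

* The function $y(t^*,\cdot)$ is nondecreasing on $I$. The first step then gives $\mu=\delta_y$ on the triangle above $I$.
* The function $y(t^*,\cdot)$ has a downward jump at $x_0$ and is nondecreasing on each side. Extend the left and right pieces by constants to nondecreasing functions $v_0^+$ and $v_0^-$. For small $I$ we have $\sup v_0^-<\inf v_0^+$ and $v_0^-\le y(t^*,\cdot)\le v_0^+$ on $I$. The first step and Lemma 6 again give $\mu=\delta_y$ on the triangle above $I$.

Since $y(t^*,\cdot)$ is constant near each of $\pm\infty$, compactness shows that these triangles cover a strip above $t=t^*$. This contradicts the definition of $t^*$. ∎

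## References

[1] C. Bardos, A. Y. le Roux, J.-C. Nédélec. First order quasilinear equations with boundary conditions. *Comm. Partial Differential Equations* 4 (1979), 1017–1034.

[2] Y. Brenier, C. De Lellis, L. Székelyhidi Jr. Weak-strong uniqueness for measure-valued solutions. *Comm. Math. Phys.* 305 (2011), 351–361.

[3] G. Cao, G.-Q. G. Chen. Minimal entropy conditions for scalar conservation laws with general convex fluxes. *Quart. Appl. Math.* 81 (2023), 567–598.

[4] C. Cardoen, S. Marx, A. Nouy, N. Seguin. A moment approach for entropy solutions of parameter-dependent hyperbolic conservation laws. arXiv:2307.10043.

[5] E. Chiodaroli, C. De Lellis, O. Kreml. Global ill-posedness of the isentropic system of gas dynamics. *Comm. Pure Appl. Math.* 68 (2015), 1157–1190.

[6] C. M. Dafermos. *Hyperbolic Conservation Laws in Continuum Physics*. Springer, 4th edition, 2016.

[7] C. De Lellis, F. Otto, M. Westdickenberg. Minimal entropy conditions for Burgers equation. *Quart. Appl. Math.* 62 (2004), 687–700.

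[8] C. De Lellis, L. Székelyhidi Jr. On admissibility criteria for weak solutions of the Euler equations. *Arch. Ration. Mech. Anal.* 195 (2010), 225–260.

[9] S. Demoulini, D. M. A. Stuart, A. E. Tzavaras. Weak-strong uniqueness of dissipative measure-valued solutions for polyconvex elastodynamics. *Arch. Ration. Mech. Anal.* 205 (2012), 927–961.

[10] R. J. DiPerna. Measure-valued solutions to conservation laws. *Arch. Ration. Mech. Anal.* 88 (1985), 223–270.

[11] U. S. Fjordholm, R. Käppeli, S. Mishra, E. Tadmor. Construction of approximate entropy measure-valued solutions for hyperbolic systems of conservation laws. *Found. Comput. Math.* 17 (2017), 763–827.

[12] G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

[13] S. G. Krupa, A. F. Vasseur. On uniqueness of solutions to conservation laws verifying a single entropy condition. arXiv:1709.05610.

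[14] S. N. Kruzhkov. First order quasilinear equations in several independent variables. *Math. USSR Sb.* 10 (1970), 217–243.

[15] P. D. Lax. Hyperbolic systems of conservation laws II. *Comm. Pure Appl. Math.* 10 (1957), 537–566.

[16] P.-L. Lions, B. Perthame, E. Tadmor. A kinetic formulation of multidimensional scalar conservation laws and related equations. *J. Amer. Math. Soc.* 7 (1994), 169–191.

[17] S. Marx, T. Weisser, D. Henrion, J. B. Lasserre. A moment approach for entropy solutions to nonlinear hyperbolic PDEs. arXiv:1807.02306.

[18] E. Yu. Panov. Uniqueness of the solution of the Cauchy problem for a first order quasilinear equation with one admissible strictly convex entropy. *Math. Notes* 55 (1994), 517–525.

[19] S. Schochet. Examples of measure-valued solutions. *Comm. Partial Differential Equations* 14 (1989), 545–575.
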